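\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sech}{sech}

\title{\textnormal{A short proof of consistent feature selection for neural networks via Adaptive Group Lasso}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To interpret a fitted neural network, one first needs to know which inputs matter. Dinh and Ho showed that the Adaptive Group Lasso, started from the empirical risk minimizer, finds these inputs consistently when the data come from an irreducible network with one hidden layer and hyperbolic tangent activation. Their argument estimates the whole weight vector, and it relies on the nonsingularity of the Fisher information, on concentration inequalities and on a covering of the weight space. In this work, we give a short, self-contained proof that needs none of these. We differentiate the network with respect to an input, and one integration by parts then relates the weights of that input to the prediction error. The proof covers the original range of regularizing constants and requires only a finite variance from the noise.
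\end{abstract}

\section{Introduction}

In many scientific uses of neural networks, the list of inputs that affect the response is as valuable as the predictions. A natural way to obtain this list is to penalize, as one group, the first-layer weights leaving each input. The Adaptive Group Lasso does so with penalty strengths computed from a preliminary fit, following the idea of \citet{zou}. \citet{DH} proved that this procedure is consistent for feature selection in irreducible tanh networks with one hidden layer. Their main result (Theorem 4.7 there) takes the empirical risk minimizer (ERM) as the preliminary fit.

The existing analyses work with the distance from an estimate to the set of optimal weights. \citet{DH} describe this set using theorems of \citet{sussmann} and \citet{kurkova}, and expand the risk around each of its points using the theorem of \citet{fukumizu} that the Fisher information is positive definite. A chi-squared tail bound and a covering argument then give convergence rates for both stages of the procedure. \citet{feng} bound the weights of irrelevant inputs under assumed curvature and identifiability conditions. For deep analytic networks, \citet{DHdeep} replace the Fisher information by the \L{}ojasiewicz inequality. That result needs a Group Lasso initialization and its tuning involves the \L{}ojasiewicz exponent, so it does not contain the theorem about the ERM.

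Feature selection, however, requires a rate only for the weights of the non-significant inputs. We obtain this rate directly. The derivative of a network in its $k$-th input is a linear combination of functions attached to the hidden nodes, and the coefficients are exactly the weights leaving that input. If the input is non-significant, integration by parts shows that this combination, tested against a smooth function, is at most of the order of the prediction error. Linear independence passes the bound on to the coefficients. In this way the Fisher information, the expansion of the risk and the rates for the full weight vector all drop out of the proof. The probabilistic part reduces to the variance of a sample mean. We prove every lemma that we use, including the one on identifiability.

Several of the ingredients have earlier sources. Input derivatives are used to test significance by \citet{horel}, and \citet{sedghi} expose the first-layer matrix by integration by parts in a method of moments. Separating tanh nodes by their complex poles goes back to \citet{fefferman}; see also \citet{vlacic} and \citet{grohs}. Our Lemma \ref{lem:poles} is a small case of \citet[Proposition 2.3]{bioli}, and Lemma \ref{lem:fit} is essentially the uniqueness theorem of \citet{sussmann}. Bounding a random field through Sobolev's inequality is a standard device \citep[see, e.g.,][]{yoshida}. The two comparisons of objective values that finish the proof are those of \citet{DH}. Our contribution is Lemma \ref{lem:weights}, and the observation that it can stand in for the entire local analysis of the risk.

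\section{Mathematical framework}

\subsection{Generating model}

A network with $d$ inputs and $H$ hidden nodes has weight vector $\alpha=(A,b,w,b_0)\in\R^m$ and computes
\[
f_\alpha(x)=b_0+\sum_{i=1}^H w_i\tanh \ell_i(x),
\qquad
\ell_i(x)=b_i+\sum_{k=1}^d a_{ik}x_k .
\]
The $k$-th column $A_k$ of the matrix $A=(a_{ik})$ holds the weights leaving input $k$. The weight space $\W\subset\R^m$ is compact and contains the true vector $\alpha^*$. We write $f^*=f_{\alpha^*}$, and call the inputs in
\[
S=\{k: A_k^*\neq 0\}
\]
significant. (In \citet{DH}, the columns indexed by $S$ are called $u$ and the others $v$.)

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, where
\[
Y=f^*(X)+\epsilon,\qquad \E[\epsilon\mid X]=0,\qquad \E[\epsilon^2]<\infty .
\]
This includes the Gaussian noise of \citet{DH}. We suppose that $X$ is bounded and has a density that is at least $p_0>0$ on some open ball $B$. A density that is positive and continuous on a bounded domain, as in the original setting, has this property. The prediction error
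\[
D(\alpha)=\left(\E[(f_\alpha(X)-f^*(X))^2]\right)^{1/2}
\]
is continuous in $\alpha$ and satisfies
\begin{equation}
\|f_\alpha-f^*\|_{L^2(B)}\le p_0^{-1/2}D(\alpha).
\label{eq:ball}
\end{equation}
The next two assumptions are in force throughout.

\begin{Assumption}
The true network is irreducible: every $w_i^*$ is nonzero, every $\ell_i^*$ is nonconstant, and $\ell_i^*\ne\pm\ell_j^*$ for $i\ne j$.
\label{as:irr}
\end{Assumption}

\begin{Assumption}
There is $\eta>0$ such that, if $\alpha\in\W$, $D(\alpha)<\eta$ and $k\notin S$, then replacing $A_k$ by zero gives a point of $\W$.
\label{as:zero}
\end{Assumption}

Assumption \ref{as:zero} holds, for example, for a cube or a ball centered at the origin. The original proof uses it without stating it, when it sets a column of the estimate to zero. The theorem is false without it (Appendix \ref{app:implicit}).

\subsection{Independence of the hidden nodes}

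By the chain rule, the derivative of a network in its $k$-th input is
\begin{equation}
\partial_k f_\alpha=\sum_{i=1}^H a_{ik}\,g_{\alpha,i},
\qquad\text{where}\quad g_{\alpha,i}=w_i\sech^2\ell_i .
\label{eq:chain}
\end{equation}
We need to know that the functions $g_{\alpha,i}$ are linearly independent whenever $\alpha$ fits the truth exactly.

\begin{Lemma}
Let $\ell_1,\dots,\ell_r$ be nonconstant real affine functions, no two of which agree up to sign. Then $\sech^2\ell_1,\dots,\sech^2\ell_r$ are linearly independent on $B$.
\label{lem:poles}
\end{Lemma}

\begin{proof}
Suppose that $\sum_j c_j\sech^2\ell_j=0$ on $B$ is a nontrivial relation. Discard the terms with $c_j=0$, and number the rest so that $\ell_1$ has the longest gradient. Fix $x\in B$ and put $e=\nabla\ell_1/\|\nabla\ell_1\|^2$. Then $\ell_j(x+te)=\ell_j(x)+p_jt$ with $p_1=1$. By the Cauchy--Schwarz inequality, $|p_j|\le1$, with equality only if $\nabla\ell_j=p_j\nabla\ell_1$.

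The function $\sum_jc_j\sech^2(\ell_j(x)+p_jt)$ is meromorphic in $t\in\mathbb{C}$ and vanishes for small real $t$, so it vanishes identically. The poles of $\sech^2$ are the odd multiples of $\pi\mathrm{i}/2$. Hence the $j$-th term has a pole at
\[
t_0=\pi\mathrm{i}/2-\ell_1(x)
\]
exactly when $p_j=\pm1$ and $\ell_j(x)=p_j\ell_1(x)$, that is, when $\ell_j=\pm\ell_1$. So the first term has a pole at $t_0$ and no other term does, a contradiction.
\end{proof}

\begin{Lemma}
If $D(\alpha)=0$, then every $w_i$ is nonzero, and the $\ell_i$ agree with the $\ell_i^*$ up to order and sign. In particular, $g_{\alpha,1},\dots,g_{\alpha,H}$ are linearly independent on $B$.
\label{lem:fit}
\end{Lemma}

\begin{proof}
By \eqref{eq:ball}, $f^*=f_\alpha$ on $B$. Taking gradients gives
\[
\sum_{i=1}^H (w_i^*\nabla\ell_i^*)\sech^2\ell_i^*=\sum_{j=1}^H (w_j\nabla\ell_j)\sech^2\ell_j \quad\text{on } B .
\]
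Omit the terms with zero coefficient, merge those whose affine functions agree up to sign, and apply Lemma \ref{lem:poles} in each coordinate. By Assumption \ref{as:irr}, nothing is omitted or merged within the left side. Thus each $\ell_i^*$ equals $\pm\ell_j$ for some $j$ with $w_j\ne0$. Different $i$ require different $j$, so all $H$ indices $j$ are used. The last claim follows from Lemma \ref{lem:poles}.
\end{proof}

\section{The feature selection procedure}

\paragraph{Step 1:} Compute the ERM
\[
\hat\alpha_n\in\argmin_{\alpha\in\W}R_n(\alpha),
\qquad
R_n(\alpha)=\frac1n\sum_{i=1}^n(Y_i-f_\alpha(X_i))^2 .
\]

\paragraph{Step 2:} For constants $\gamma>0$ and $\zeta_n>0$, compute the Adaptive Group Lasso estimate
\[
\tilde\alpha_n\in\argmin_{\alpha\in\W}\ \{R_n(\alpha)+\zeta_nM_n(\alpha)\},
\qquad
M_n(\alpha)=\sum_{k=1}^d\frac{\|A_k\|}{\|\hat A_k\|^\gamma},
\]
and select the inputs in $\tilde S_n=\{k:\tilde A_k\ne0\}$.

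\medskip
The symbols $\hat A_k$ and $\tilde A_k$ stand for the columns of $\hat\alpha_n$ and $\tilde\alpha_n$, and the norm is Euclidean. We read $t/0$ as $\infty$ for $t>0$ and, following \citet{DH}, $0/0$ as $1$. The second objective is lower semicontinuous and finite at $\hat\alpha_n$, so its minimum is finite and attained. Our results hold for any choice of minimizers.

\section{Consistency of the Adaptive Group Lasso}

We first bound the fluctuations of the empirical risk and relate the columns of $A$ to the prediction error. Selection consistency then follows in a few lines. The letter $C$ denotes constants that do not depend on $n$ or $\alpha$.

\subsection{Bounds on the risk and on the input weights}

Fix a closed cube $Q\supset\W$ with side at least $1$, and let
\[
F_n(\alpha)=R_n(\alpha)-R_n(\alpha^*)-D(\alpha)^2,
\qquad
\Delta_n=\sup_Q|F_n|,
\qquad
K_n=\sup_Q\|\nabla R_n\| .
\]

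\begin{Lemma}[Risk bounds]
We have $\Delta_n=O_P(n^{-1/2})$ and $K_n=O_P(1)$.
\label{lem:risk}
\end{Lemma}

\begin{proof}
The difference $R_n(\alpha)-R_n(\alpha^*)$ is the average of $n$ independent copies of
\[
r(\alpha)=(f_\alpha(X)-f^*(X))^2-2\epsilon\,(f_\alpha(X)-f^*(X)),
\]
which has mean $D(\alpha)^2$. For $J\subset\{1,\dots,m\}$, let $\partial^J$ differentiate once in each coordinate of $\alpha$ listed in $J$. Since $f_\alpha(x)$ is smooth and $X$ is bounded, $|\partial^Jr|\le C(1+|\epsilon|)$ on $Q$. This gives $\E K_n\le C$ and permits differentiation under the expectation. So $\partial^JF_n(\alpha)$ is an average of $n$ independent centered variables of bounded variance, and $\E|\partial^JF_n(\alpha)|\le Cn^{-1/2}$ on $Q$.

On an interval of length at least $1$, a smooth function $h$ satisfies $\sup|h|\le\min|h|+\int|h'|\le\int|h|+\int|h'|$. Applying this in each coordinate in turn, we obtain
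\[
\Delta_n\le\sum_J\int_Q|\partial^JF_n(\alpha)|\,d\alpha .
\]
Hence $\E\Delta_n\le Cn^{-1/2}$, and Markov's inequality gives both claims.
\end{proof}

The next lemma is the central step.

\begin{Lemma}[Input weights and prediction error]
There are $c,C>0$ such that, for all $\alpha\in\W$,
\begin{itemize}
\item[(i)] $\|A_k\|+D(\alpha)\ge c$ if $k\in S$;
\item[(ii)] $\|A_k\|\le C\,D(\alpha)$ if $k\notin S$.
\end{itemize}
\label{lem:weights}
\end{Lemma}

\begin{proof}
Let $\varphi$ be a smooth function with compact support in $B$. By \eqref{eq:chain}, integration by parts and \eqref{eq:ball},
\begin{equation}
\left|\sum_{i=1}^Ha_{ik}\int\varphi\,g_{\alpha,i}-\int\varphi\,\partial_kf^*\right|
=\left|\int(f_\alpha-f^*)\,\partial_k\varphi\right|\le C_\varphi D(\alpha).
\label{eq:parts}
\end{equation}

(i) Since $A_k^*\ne0$, Lemma \ref{lem:fit} at $\alpha^*$ shows that $\partial_kf^*$ is not identically zero on $B$. Choose $\varphi$ with $\int\varphi\,\partial_kf^*=1$. The $g_{\alpha,i}$ are uniformly bounded, so \eqref{eq:parts} gives $1\le C(\|A_k\|+D(\alpha))$.

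(ii) Here $\partial_kf^*=0$. If no constant works, there are $\alpha^{(j)}\in\W$ with $\|A_k^{(j)}\|>jD(\alpha^{(j)})$. Along a subsequence, $\alpha^{(j)}$ tends to some $\alpha$, necessarily with $D(\alpha)=0$, and $A_k^{(j)}/\|A_k^{(j)}\|$ tends to a unit vector $\theta$. Write \eqref{eq:parts} at $\alpha^{(j)}$, divide by $\|A_k^{(j)}\|$ and pass to the limit:
\[
\int\varphi\sum_{i=1}^H\theta_i\,g_{\alpha,i}=0\qquad\text{for every }\varphi .
\]
Thus $\sum_i\theta_ig_{\alpha,i}=0$ on $B$, contrary to Lemma \ref{lem:fit}.
\end{proof}

\subsection{Feature selection consistency}

Theorem 4.7 of \citet{DH} takes $\zeta_n=\Omega(n^{-\gamma/4+\mu})$ with $0<\mu<\gamma/4$. It also needs $\zeta_n\to0$, which is stated in their Theorem 4.6 and enters through it (see Appendix \ref{app:implicit}). Every such sequence is covered by the following statement.

\begin{Theorem}[ERM + Adaptive Group Lasso]
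Let $\gamma>0$, $\zeta_n\to0$ and $n^{\gamma/4}\zeta_n\to\infty$. Then $\mathbb{P}(\tilde S_n=S)\to1$.
\label{thm:main}
\end{Theorem}

\begin{proof}
Since $R_n(\hat\alpha_n)\le R_n(\alpha^*)$, we have $D(\hat\alpha_n)\le\Delta_n^{1/2}=O_P(n^{-1/4})$. Lemma \ref{lem:weights} then gives
\begin{equation}
\|\hat A_k\|^{-1}=O_P(1)\quad(k\in S),
\qquad
\|\hat A_k\|=O_P(n^{-1/4})\quad(k\notin S).
\label{eq:initial}
\end{equation}

\emph{Significant inputs are kept.} By \eqref{eq:initial}, $M_n(\alpha^*)=O_P(1)$, because each term with $k\notin S$ is $0$ or $1$. Comparing the objective of Step 2 at $\tilde\alpha_n$ and at $\alpha^*$, we find
\[
D(\tilde\alpha_n)^2\le\Delta_n+\zeta_nM_n(\alpha^*)=o_P(1).
\]
So, with probability tending to one, $D(\tilde\alpha_n)<\min(c,\eta)$. On this event, Lemma \ref{lem:weights}(i) shows that $\tilde A_k\ne0$ for all $k\in S$.

\emph{Non-significant inputs are dropped.} On the same event, suppose that $\tilde A_k\ne0$ for some $k\notin S$. Then $\hat A_k\ne0$, since the minimum is finite. Replace $\tilde A_k$ by zero, as Assumption \ref{as:zero} allows. The penalty falls by $\zeta_n\|\tilde A_k\|/\|\hat A_k\|^\gamma$, while $R_n$ rises by at most $K_n\|\tilde A_k\|$. As $\tilde\alpha_n$ is a minimizer,
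\[
\zeta_n\le K_n\|\hat A_k\|^\gamma .
\]
The right side is $O_P(n^{-\gamma/4})$ by \eqref{eq:initial} and Lemma \ref{lem:risk}. Since $n^{\gamma/4}\zeta_n\to\infty$, the probability of this inequality tends to zero for each of the finitely many $k\notin S$.
\end{proof}

This finishes the proof of the main theorem. \citet{DH} also study a variant in which $\hat\alpha_n$ is replaced by the Group Lasso estimate
\[
\bar\alpha_n\in\argmin_{\alpha\in\W}\ \{R_n(\alpha)+\lambda_nL(\alpha)\},
\qquad L(\alpha)=\sum_{k=1}^d\|A_k\|,\quad\lambda_n\ge0 .
\]
One further estimate, given in Appendix \ref{app:gl}, extends our proof to this case.

\begin{Theorem}[Group Lasso + Adaptive Group Lasso]
Let $\gamma>0$, $\zeta_n\to0$ and $\zeta_n/(n^{-1/4}+\lambda_n)^\gamma\to\infty$. Then the Adaptive Group Lasso started from $\bar\alpha_n$ selects exactly $S$ with probability tending to one.
\label{thm:gl}
\end{Theorem}

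This contains Theorem 4.8 of \citet{DH} once the condition $\zeta_n=\Omega(\lambda_n^{\gamma+\mu})$ printed there is read as $\zeta_n=\Omega(\lambda_n^{\gamma-\mu})$. With the printed sign the statement can fail, as we show in Appendix \ref{app:sign}.

\section*{Discussions and future work}

We have derived the selection consistency of the ERM + Adaptive Group Lasso from one linear independence statement, one integration by parts and a variance bound. The only weights for which the argument needs a rate are those that should be zero.

The form of the network enters the proof of Theorem \ref{thm:main} only through smoothness, the identity \eqref{eq:chain} and the last sentence of Lemma \ref{lem:fit}. For any smooth model that reads its input through an affine layer $Ax+b$, the identity holds with $g_{\alpha,i}=\partial f_\alpha/\partial b_i$. The theorem therefore holds for such a model whenever these $H$ functions are linearly independent on $B$ at every $\alpha\in\W$ with $D(\alpha)=0$. This condition concerns only the block of the Fisher information that belongs to the first-layer biases, and the full matrix may be singular. It would be useful to know which deep networks with redundant upper layers satisfy it. Another question is to make the constant in Lemma \ref{lem:weights}(ii) explicit, as would be needed to let $d$ or $H$ grow with $n$.

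\appendix

\section{Group Lasso initialization}
\label{app:gl}

Neither appendix is used in the proof of Theorem \ref{thm:main}. The Group Lasso also shrinks the significant columns, and to control this effect we do need derivatives in the weights. The second half of the next proof recovers the nondegeneracy result of \citet{fukumizu} from the pole found in Lemma \ref{lem:poles}.

\begin{Lemma}
For all $\alpha\in\W$, $|L(\alpha)-L(\alpha^*)|\le C\,D(\alpha)$.
\label{lem:penalty}
\end{Lemma}

\begin{proof}
Otherwise there are $\alpha^{(j)}\to\alpha$ in $\W$ with $|L(\alpha^{(j)})-L(\alpha^*)|>jD(\alpha^{(j)})$. Then $D(\alpha)=0$, so by Lemma \ref{lem:fit} the network $\alpha$ is irreducible and $L(\alpha)=L(\alpha^*)$. As $L$ is Lipschitz, $\alpha^{(j)}\neq\alpha$ and $D(\alpha^{(j)})/\|\alpha^{(j)}-\alpha\|\to0$. Let $\theta$ be a limit point of the unit vectors $(\alpha^{(j)}-\alpha)/\|\alpha^{(j)}-\alpha\|$. By \eqref{eq:ball}, the derivative of $f_\alpha$ in the direction $\theta$ vanishes on $B$:
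\[
c_0+\sum_{i=1}^H\left(c_i\tanh\ell_i+w_iq_i\sech^2\ell_i\right)=0 .
\]
Here the numbers $c_0,c_i$ and the real affine functions $q_i$ are the components of $\theta$ along $b_0$, $w_i$ and $\ell_i$.

Since $\theta\ne0$, some pair $(c_i,q_i)$ with $i\ge1$ is nonzero. Among these nodes, let node $1$ have the longest gradient $\nabla\ell_1$. For any $x\in B$, take $e$ and $t_0$ as in the proof of Lemma \ref{lem:poles}. The functions $\tanh$ and $\sech^2$ have the same poles, so on the line $x+te$ all other terms are regular at $t_0$. The first term must then be regular too. Its double pole disappears only if $q_1(x+t_0e)=0$. As $t_0$ is not real, $q_1$ then vanishes on the whole line, and the simple pole of $\tanh$ forces $c_1=0$. Since $x\in B$ was arbitrary, $(c_1,q_1)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gl}]
Comparing $\bar\alpha_n$ with $\alpha^*$ and using Lemma \ref{lem:penalty}, we get $D(\bar\alpha_n)^2\le\Delta_n+C\lambda_nD(\bar\alpha_n)$. Hence $D(\bar\alpha_n)=O_P(\rho_n)$ with $\rho_n=n^{-1/4}+\lambda_n$, and the hypotheses force $\rho_n\to0$. The proof of Theorem \ref{thm:main} now applies with $\rho_n$ in place of $n^{-1/4}$.
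\end{proof}

\section{Examples concerning the hypotheses}

In these examples the noise is standard Gaussian and independent of $X$.

\subsection{The two implicit hypotheses}
\label{app:implicit}

Some upper bound on $\zeta_n$ is necessary. If $\W$ is a cube centered at the origin and $\zeta_n\to\infty$, the last step in the proof of Theorem \ref{thm:main} applies to every column. Since $K_n\|\hat A_k\|^\gamma=O_P(1)$, no input is selected, with probability tending to one.

To see that Assumption \ref{as:zero} cannot be dropped, let $\W$ be the curve of networks $\tanh(x_1+t^2x_2)+t$, $|t|\le1$, with true value $t=0$. The derivative of $R_n$ at $t=0$ is $-2n^{-1}\sum_i\epsilon_i$, which is almost surely nonzero, so $\hat t\ne0$. The penalty $M_n=1+t^2/|\hat t|^{2\gamma}$ does not change this derivative. Hence $\tilde t\ne0$, and the non-significant input $x_2$ is almost surely selected.

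\subsection{The exponent for the Group Lasso initialization}
\label{app:sign}

Let $\W$ consist of the networks $\tanh(ux_1+vx_2)$ with $\alpha=(u,v)\in[0,2]\times[-1,1]$. Let $\alpha^*=(1,0)$, and let $X$ be uniform on $(1,2)\times(4,5)$. Take
\[
\gamma=72,\qquad\mu=8,\qquad\lambda_n=n^{-1/8},\qquad
\zeta_n=n^{-10}=n^{-\gamma/4+\mu}=\lambda_n^{\gamma+\mu}.
\]
Write $\check\alpha_n$ for the second-stage estimate. The arguments above show that $D(\bar\alpha_n)$ and $D(\check\alpha_n)$ are $o_P(1)$, using only $\lambda_n,\zeta_n\to0$. Here $D$ vanishes only at $\alpha^*$, so both estimates converge to $\alpha^*$ in probability.

The Hessian of $D^2$ at $\alpha^*$ is $G=2\E[\sech^4(\alpha^*\cdot X)XX^\top]$. It is positive definite, and $G_{12}\ge2G_{11}$ because $x_2\ge2x_1>0$ on the domain. By the central limit theorem, $\sqrt n\,\nabla R_n(\alpha^*)$ converges in law to $\mathcal N(0,2G)$. The third derivatives of $R_n$ are uniformly $O_P(1)$, so by the law of large numbers any consistent estimate $\alpha_n$ satisfies
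\begin{equation}
\alpha_n-\alpha^*=(G^{-1}+o_P(1))\left(\nabla R_n(\alpha_n)-\nabla R_n(\alpha^*)\right).
\label{eq:linear}
\end{equation}
With probability tending to one, the optimality condition for the first stage reads $\nabla R_n(\bar\alpha_n)=-\lambda_n(1,\tau_n)$ with $|\tau_n|\le1$. Since $\sqrt n\,\lambda_n\to\infty$, \eqref{eq:linear} yields
\[
\frac{\bar v_n}{\lambda_n}=\frac{G_{12}-\tau_nG_{11}}{\det G}+o_P(1)\ge\frac{G_{11}}{\det G}+o_P(1).
\]
Both second-stage penalty coefficients, $\zeta_n/|\bar u_n|^\gamma$ and $\zeta_n/|\bar v_n|^\gamma$, are therefore $O_P(\lambda_n^\mu)=O_P(n^{-1})$. By optimality, so is $\nabla R_n(\check\alpha_n)$. Now \eqref{eq:linear} shows that $\sqrt n(\check\alpha_n-\alpha^*)$ converges in law to $\mathcal N(0,2G^{-1})$. Thus $\mathbb P(\check v_n=0)\to0$, and selection fails.

\end{document}
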